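\documentclass[twoside,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\GW}{\mathrm{GW}}
\newcommand{\LR}{\mathrm{LRGW}}
\newcommand{\pin}{\pi^{\mathrm{in}}}
\newcommand{\pout}{\pi^{\mathrm{out}}}

\begin{document}

\title{On the Limits of Locally Robust Cross Domain Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
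\maketitle

\begin{abstract}
The Gromov-Wasserstein (GW) distance aligns two spaces by comparing their pairwise distances. One way to protect it from outliers is to truncate both metrics at a level $\lambda$, and graph matching localizes it in a similar way through adjacency or heat kernels. We determine what such local distances measure on $d$-dimensional manifolds. As $\lambda\to0$, the quadratic alignment problem collapses to a linear optimal transport (OT) problem. The leading term is explicit, and compares only the two histograms of density values. For uniform data it vanishes. The $p$-th power of the distance then has the anomalous order $\lambda^{d+p+2p/(2p+1)}$, and its coefficient is, up to constants independent of the manifolds, a concave OT cost between the two distributions of curvature. The cause is that optimal plans tear both spaces at an intermediate scale. Corresponding laws hold for heat kernels and neighborhood graphs. We also find the order of the smallest safe truncation level. If the spaces differ by a strain $\delta$ and a fraction $\epsilon$ of arbitrary outliers, every optimal plan aligns the inliers when $\lambda\gg\delta^p+\epsilon$, and all of them can fail when $\lambda\ll\delta^p+\epsilon$.
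\end{abstract}

\section{Introduction}
Shapes, networks and point clouds recorded in different domains can be compared only through their internal geometry. The Gromov-Wasserstein distance \citep{memoli2011gromov} does this by searching for the coupling of two distributions $\mu,\nu$ that changes pairwise distances the least,
\[
\GW_p(\mu,\nu)=\min_{\pi}\big\|d_X(x,x')-d_Y(y,y')\big\|_{L^p(\pi\otimes\pi)}.
\]
Long distances dominate this loss, and they are the ones that outliers corrupt. \citet{chakrabarty2024robust} therefore proposed to cap each metric before the comparison. With $l_\lambda(s)=\min\{s,\lambda\}$, their \emph{locally robust} GW distance is, up to normalization,
\[
\LR_{p,\lambda}(\mu,\nu)=\min_{\pi}\big\|l_\lambda(d_X(x,x'))-l_\lambda(d_Y(y,y'))\big\|_{L^p(\pi\otimes\pi)}.
\]
They bound an inner-product variant through a family of OT problems. They also note that truncation can identify non-isometric spaces, and expect geometric sensitivity to survive if $\lambda$ is well tuned. Two questions remain: what does the truncated distance measure, and how small can $\lambda$ be before its optimal plan stops being an alignment? The same questions arise whenever GW is run on adjacency matrices \citep{xu2019scalable} or heat kernels \citep{memoli2011spectral,chowdhury2021generalized}.

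Short distances determine a Riemannian manifold, so one might expect little to be lost. However, a local loss is nearly blind to cuts. Mapping a piece of diameter $r$ between spaces whose curvatures differ by $\rho$ strains it by about $\rho r^2$. Cutting it loose breaks only a fraction $\lambda/r$ of its neighboring pairs. This suggests a normalized cost of
\begin{equation}\label{balance}
\min_r\Big\{(\rho r^2)^p+\frac{\lambda}{r}\Big\}\approx(\rho\lambda^2)^{\beta},\qquad\beta\coloneqq\frac{p}{2p+1}.
\end{equation}
Once loose, the pieces can be assigned independently, which is a linear problem. We prove that this heuristic gives the right answer over all couplings.

\textbf{Contributions: } Our results concern smooth closed manifolds of any dimension $d\geq2$, and every $p\in[1,\infty)$.
\begin{itemize}
\item At leading order, the local GW loss $\Gamma$-converges to a linear OT cost that depends only on the two density values (Theorem \ref{density}). The limit is a one-dimensional problem, solved by sorting.
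\item Our main result treats uniform densities, for which that limit is zero. At order $\lambda^{2\beta}$, the normalized loss is bounded above and below, in the sense of $\Gamma$-convergence, by an OT cost between curvature tensors (Theorem \ref{curvature}). For example, a round sphere and a flat torus of equal area have $\LR_{2,\lambda}^2$ of order $\lambda^{24/5}$. We obtain the corresponding laws for heat kernels and neighborhood graphs (Corollary \ref{kernels}).
\item We prove a comparison of GW with LRGW that has the optimal power of $\lambda$, and a guarantee for the optimal \emph{plan} under strain, displacement and arbitrary outliers. A matching example shows that the threshold $\lambda\approx\delta^p+\epsilon$ is sharp (Theorem \ref{threshold}). Thus stronger truncation tolerates fewer outliers.
\end{itemize}

\section{Related Work}
Most robust versions of GW relax the marginal constraints \citep{chapel2020partial,sejourne2021unbalanced}. \citet{chhoa2024metric} build robust metrics from partial GW, and \citet{gong2025robust} show that partial GW estimates the clean GW value at the minimax rate in the population limit. These guarantees concern the value and not the plan. At a fixed scale, certain GW costs can be written as infima over families of OT problems \citep{zhang2024gromov,houry2026gromov}. The reduction below is asymptotic, and yields a single OT problem with an explicit cost. The lower bound in Theorem \ref{density} is the local-distribution bound of \citet{memoli2011gromov}, which we show to be asymptotically exact. The conclusion resembles the degeneracy of commute times found by \citet{vonluxburg2014hitting}. That local statistics determine a hyperfinite bounded-degree graph up to a small edit distance is due to \citet{newman2013every}. We know of no earlier result giving the rate or the curvature cost in Theorem \ref{curvature}.

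The closest ideas come from mechanics. Truncated difference energies approximate fracture-type functionals \citep{gobbino1998finite}. \citet{maor2019role} and \citet{kromer2021scaling} show that the mean elastic energy of a Sobolev map on a ball of radius $r$ scales as $r^4$ times the squared curvature mismatch. This is the first term of \eqref{balance}. Balancing it against a boundary energy is familiar from the physics of crystals on curved substrates \citep{schneider2005shapes,meng2014elastic}. \citet{scott2026nonlocal} proves rigidity of Euclidean maps for nonlocal strain energies without a cap, and \citet{harutyunyan2026nonlocal} treat singular kernels on uniform domains. Our competitors are arbitrary couplings, which may split mass and tear anywhere, and both marginals must be matched exactly. We therefore need different arguments in both directions.

\textbf{Notations: } We write $z=(x,y)$ and $z'=(x',y')$ for points of $\X\times\Y$, and abbreviate $d_X(x,x')$ and $d_Y(y,y')$ to $d_X$ and $d_Y$. The product carries the maximum metric, and $U^s$ is the closed $s$-neighborhood of $U$. The set of couplings is $\Pi(\mu,\nu)$, and $\pi_x$ is the conditional law of $y$ given $x$. The distortion of a finite measure $\gamma$ is $\dis_p(\gamma)=\|d_X-d_Y\|_{L^p(\gamma\otimes\gamma)}$. The unit ball of $\R^d$ has volume $\omega_d$. Positive constants $c,C$ depend only on $d$, $p$, and the density bound $\Lambda$ and profile $k$ defined below. Constants $C'$ may also depend on the manifolds. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on everything that is held fixed as $\lambda\to0$.

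\section{Preliminaries}
Throughout, $\X$ and $\Y$ are smooth, closed, connected Riemannian manifolds of dimension $d\ge2$, with geodesic distances. They carry probability measures $\mu=f\,\vol$ and $\nu=g\,\vol$, where $\Lambda^{-1}\le f,g\le\Lambda$. We always assume that $\lambda$ is below a threshold that depends only on the manifolds.

\textbf{Optimal transport and $\Gamma$-convergence: } For a continuous cost $\mathsf c$, let $\OT_{\mathsf c}=\min_{\pi\in\Pi(\mu,\nu)}\int\mathsf c\,d\pi$. Functionals $F_\lambda$ on $\Pi(\mu,\nu)$ \emph{$\Gamma$-converge} to $F$ if $\liminf F_\lambda(\pi_\lambda)\ge F(\pi)$ whenever $\pi_\lambda\to\pi$ weakly, and every $\pi$ is the limit of some $\pi_\lambda$ with $\limsup F_\lambda(\pi_\lambda)\le F(\pi)$. Since $\Pi(\mu,\nu)$ is compact, the minima then converge, and limits of minimizers minimize $F$.

\textbf{Local GW distances: } It is convenient to treat several kernels together.
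\begin{definition}[Local energy]
A \emph{profile} is a non-increasing Lipschitz function $k:[0,\infty)\to[0,1]$ with $k(s)+|k'(s)|\le Ce^{-s}$ a.e., and $k'\le-c$ a.e.\ on $[\frac14,1]$. For $\pi\in\Pi(\mu,\nu)$ and Borel $U\subset\X\times\Y$, put
\[
\Delta(z,z')=\Big|k\Big(\frac{d_X}{\lambda}\Big)-k\Big(\frac{d_Y}{\lambda}\Big)\Big|,\qquad
e_\lambda^\pi(U)=\lambda^{-d}\int_U\int\Delta^p\,d\pi(z')\,d\pi(z),\qquad
E_\lambda(\pi)=e_\lambda^\pi(\X\times\Y).
\]
\end{definition}
The Gaussian $e^{-s^2}$ is a profile. So is the \emph{tent} $(1-s)_+$, for which $\LR_{p,\lambda}^p=\lambda^{d+p}\min E_\lambda$. Normal coordinates give, on either space,
\begin{equation}\label{tail}
\sup_x\ \lambda^{-d}\int e^{-d_X(x,x')/(4\lambda)}\,d\mu(x')\le C.
\end{equation}

\textbf{Curvature: } For $\xi,\zeta\in T_x\X$, let $R_x(\xi,\zeta)=\sec(\xi,\zeta)\,|\xi\wedge\zeta|^2$. This form is bilinear in $\xi\otimes\xi$ and $\zeta\otimes\zeta$, and it determines the curvature tensor linearly. The standard expansion of the distance reads, uniformly in $x$ and in bounded $\xi,\zeta$,
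\begin{equation}\label{taylor}
d_X(\exp_x r\xi,\exp_x r\zeta)^2=r^2|\xi-\zeta|^2-\tfrac13r^4R_x(\xi,\zeta)+O(r^5).
\end{equation}
The \emph{curvature mismatch} is the continuous function
\[
\rho(x,y)=\min_Q\ \max_{|\xi|=|\zeta|=1}\big|R_x(\xi,\zeta)-R_y(Q\xi,Q\zeta)\big|,
\]
where $Q:T_x\X\to T_y\Y$ ranges over linear isometries. On surfaces, $\rho=|K_X(x)-K_Y(y)|$, with $K$ the Gaussian curvature.

\section{Localizing Gromov-Wasserstein}
We examine the effect of density (Section \ref{Part1}), of curvature (Section \ref{Part2}) and of contamination (Section \ref{Part3}). Two estimates are used repeatedly. The first gives the cost of a plan assembled from pieces.

\begin{lemma}[Cutting]\label{cut}
Let $P_j\subset\X$ be finitely many disjoint Borel sets, and likewise $P_j'\subset\Y$. Let $T_j:P_j\to P_j'$ be measure-preserving, $e^{s_j}$-bi-Lipschitz bijections with $s_j\le\frac12$. Let $\pi$ be any coupling that agrees with $T_j$ on each $P_j$. Put $h(z)=\min\{\dist(x,P_j^c),\dist(y,P_j'^c)\}$ on the graph of $T_j$, and $h=0$ off the graphs. Then
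\[
E_\lambda(\pi)\le C\sum_js_j^p\,\mu(P_j)+C\int e^{-h/(2\lambda)}\,d\pi .
\]
For $p=1$ this also holds with $k=\one_{[0,1)}$.
\end{lemma}
\begin{proof}
Write $a=d_X/\lambda$ and $b=d_Y/\lambda$. If $z,z'$ both lie on the graph of $T_j$, then $e^{-s_j}a\le b\le e^{s_j}a$, so $\Delta\le Cs_je^{-a/4}$. For almost every other pair, both distances are at least $h(z)$, because the graph of $T_j$ carries all the mass of $P_j$ and of $P_j'$. For such pairs,
\[
\Delta^p\le k(a)+k(b)\le Ce^{-h(z)/(2\lambda)}\big(e^{-a/2}+e^{-b/2}\big).
\]
Integrate in $z'$ using \eqref{tail}. For the indicator, $\Delta$ vanishes on a common graph unless $e^{-s_j}\le a\le e^{s_j}$, and this shell has mass at most $Cs_j\lambda^d$.
\end{proof}

The second estimate carries information from scale $\lambda$ to larger scales. Its proof averages along geodesics, as in the segment inequality of \citet{cheeger1996lower}.

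\begin{lemma}[Chaining]\label{chain}
There is $r_0>0$, depending on the manifolds, such that the following hold for all $\pi\in\Pi(\mu,\nu)$.
\begin{enumerate}[(i)]
\item For $\lambda\le r\le r_0$, $t>0$ and Borel $U$,
\[
\pi\otimes\pi\big\{z\in U,\ \tfrac\lambda4<d_X\le r,\ d_Y>(1+t)d_X\big\}\le Cr^d\Big(\frac r\lambda+t^{-p}\Big)e_\lambda^\pi(U^{4r}),
\]
and likewise with $d_X$ and $d_Y$ exchanged.
\item For the tent profile, $\dis_p(\pi)^p\le C'\lambda^{-1}E_\lambda(\pi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $N\in\{1,2,4,\dots\}$ and restrict $\pi\otimes\pi$ to pairs with $N\lambda/4<d_X\le N\lambda/2$. Almost surely $x'=\exp_xv$ for a unique shortest $v$. Put $x_i=\exp_x(iv/N)$, keep $y_0=y$ and $y_N=y'$, and draw the remaining $y_i\sim\pi_{x_i}$ independently. This defines a finite measure on chains $(z_0,\dots,z_N)$.

We claim that each link $(z_i,z_{i+1})$ has law at most $CN^d\,\pi\otimes\pi$, with $C'$ in place of $C$ in part (ii). The law of $(x,v)$ is at most $\Lambda^2J$ times the Liouville measure $d\vol(x)\,dv$, where $J$ bounds the Jacobian of $\exp$ on the relevant vectors. In part (i), $J\le2$ if $r_0$ is small. The geodesic flow preserves the Liouville measure, so the same bound holds for the position and velocity at time $i/N$. Dividing the velocity by $N$ multiplies the density by $N^d$. On vectors of length at most $\lambda/2$, the map $\exp$ is injective with Jacobian at least $\frac12$. Thus $(x_i,x_{i+1})$ has law at most $2\Lambda^4JN^d\mu\otimes\mu$. Given all the $x_i$, the $y_i$ are independent with laws $\pi_{x_i}$, which proves the claim. With $\Delta_i=\Delta(z_i,z_{i+1})$, we obtain
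\begin{equation}\label{links}
\int\sum_{i<N}\one_V(z_i)\Delta_i^p\le CN(N\lambda)^d\,e^\pi_\lambda(V)\qquad\text{for Borel }V.
\end{equation}

Each link has length in $(\lambda/4,\lambda/2]$ in $\X$. Call it \emph{torn} if its length in $\Y$ is at least $\lambda$. A torn link has $\Delta_i\ge c$. Any other link is longer in $\Y$ than in $\X$ by at most $C\lambda\Delta_i$. Hence
\begin{equation}\label{untorn}
d_Y-d_X\le C\lambda\sum_i\Delta_i\qquad\text{if no link is torn.}
\end{equation}

\textit{(i)} Only $N<4r/\lambda$ occurs. Consider a chain whose endpoints lie in the event. If it has a torn link, the first one starts in $U^{4r}$. Otherwise the whole chain lies in $U^{4r}$, and \eqref{untorn} with Jensen's inequality gives $\sum\Delta_i^p\ge cNt^p$. In both cases $\sum\one_{U^{4r}}(z_i)\Delta_i^p\ge c\min\{1,Nt^p\}$. By \eqref{links}, these chains have mass at most $C(N\lambda)^d(N+t^{-p})e_\lambda^\pi(U^{4r})$. Sum over the dyadic $N$.

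\textit{(ii)} We have $(d_Y-d_X)_+^p\le C'\sum\Delta_i^p$. This follows from \eqref{untorn} if no link is torn, and from $d_Y\le\mathrm{diam}\,\Y$ otherwise. For the tent it also holds for pairs with $d_X\le\lambda/4$, taken as single links. Sum \eqref{links} over the dyadic $N\le C'/\lambda$, and then exchange the two spaces.
\end{proof}

\subsection{Leading Order: Transport of Densities}\label{Part1}
For $a,b>0$, define
\[
\mathsf c(a,b)=\int_{\R^d}\big|k(a^{-1/d}|u|)-k(b^{-1/d}|u|)\big|^p\,du.
\]
This cost is continuous and vanishes only when $a=b$.

\begin{theorem}[Density limit]\label{density}
Let $f,g$ be smooth. As $\lambda\to0$, $E_\lambda$ $\Gamma$-converges to $\pi\mapsto\int\mathsf c(f(x),g(y))\,d\pi$. If $q_f,q_g$ are the quantile functions of $f_\#\mu$ and $g_\#\nu$, then
\[
\lim_{\lambda\to0}\min E_\lambda=\int_0^1\mathsf c(q_f(s),q_g(s))\,ds.
\]
\end{theorem}
\begin{proof}
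Let $\varrho_x(m)$ be the radius of the ball about $x$ that has mass $m$, and define $\varrho_y$ likewise. For fixed $z$, the plan couples the real random variables $k(d_X/\lambda)$ and $k(d_Y/\lambda)$. The monotone coupling is optimal on the line, so
\[
\lambda^{-d}\int\Delta^p\,d\pi(z')\ge\lambda^{-d}\int_0^1\big|k(\varrho_x(m)/\lambda)-k(\varrho_y(m)/\lambda)\big|^p\,dm.
\]
Substitute $m=\omega_d\lambda^d|u|^d$. Then $\varrho_x(m)/\lambda\to f(x)^{-1/d}|u|$, uniformly in $x$ and in bounded $u$, and similarly on $\Y$. The tails of the integral defining $\mathsf c$ are uniformly small. Hence $E_\lambda(\pi)\ge\int\mathsf c(f,g)\,d\pi-o(1)$, uniformly in $\pi$. The matching plans are built in Appendix \ref{App1}.

For each $u$, the integrand of $\mathsf c$ is a convex function of the difference of two non-decreasing functions, of $a$ and of $b$. The monotone coupling of $f_\#\mu$ and $g_\#\nu$ is therefore optimal for all $u$ at once. It lifts to $\Pi(\mu,\nu)$ by gluing, which gives the formula.
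\end{proof}

At this order, a local GW distance sees neither the topology of the spaces nor the location of their dense regions.

\subsection{Next Order: Transport of Curvature}\label{Part2}
The effect of density disappears when $f=g=1$. Any smooth density can be brought to this form by multiplying the metric tensor by $f^{2/d}$, which is the continuum analogue of a density-adaptive bandwidth. The following result identifies the geometry that remains. Recall that $\beta=p/(2p+1)$.

\begin{theorem}[Curvature limit]\label{curvature}
Let $f=g=1$. There are $c,C>0$, depending only on $d,p,k$, such that:
\begin{enumerate}[(i)]
\item if $\pi_\lambda\to\pi$ along a sequence $\lambda\to0$, then $\liminf\lambda^{-2\beta}E_\lambda(\pi_\lambda)\ge c\int\rho^\beta d\pi$;
\item every $\pi\in\Pi(\mu,\nu)$ is the limit of couplings $\pi_\lambda$ with $\limsup\lambda^{-2\beta}E_\lambda(\pi_\lambda)\le C\int\rho^\beta d\pi$.
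\end{enumerate}
In particular,
\[
c\,\OT_{\rho^\beta}\le\liminf_{\lambda\to0}\frac{\LR_{p,\lambda}^p}{\lambda^{d+p+2\beta}}\le\limsup_{\lambda\to0}\frac{\LR_{p,\lambda}^p}{\lambda^{d+p+2\beta}}\le C\,\OT_{\rho^\beta},
\]
and every limit of optimal plans solves $\OT_{\rho^\beta}$ within the factor $C/c$.
\end{theorem}

The final assertions follow from (i) and (ii) by compactness. We prove (i) here, and construct the plans for (ii) in Appendix \ref{App2}. The difficulty in (ii) is that pieces cut from $\X$ do not tile $\Y$. Discarding the resulting slivers is too expensive, and a Whitney decomposition of them loses a logarithm. We dissect and restack them at a bounded number of scales.

For (i), we first show that boundedly many distances detect curvature. Let $m=d+d(d+1)/2$. Call points $u_1,\dots,u_m$ of the unit ball \emph{spread} if the map
\[
\R^m\to\R^d\oplus\mathrm{Sym}^2\R^d,\qquad a\mapsto\Big(\sum a_iu_i,\ \sum a_i\,u_i\otimes u_i\Big)
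\]
has an inverse of norm at most $A$. Its determinant is a nonzero polynomial, because the monomials of degrees one and two are linearly independent. We fix $A=A(d)$ so that independent uniform points are spread with probability at least $\frac34$.

\begin{lemma}[Detecting curvature]\label{finite}
Let $x_i=\exp_{x_0}(ru_i)$ with $u_1,\dots,u_m$ spread. Suppose that $y_0,\dots,y_m\in\Y$ satisfy $|d_X(x_i,x_j)-d_Y(y_i,y_j)|\le\eta r^3$ for $0\le i,j\le m$. Then $\rho(x_0,y_0)\le C_0\eta+O(r)$, where $C_0=C_0(d)$ and the error is uniform over such configurations for fixed $\eta$.
\end{lemma}
\begin{proof}
Write $y_i=\exp_{y_0}(rv_i)$ with $|v_i|\le2$. Let $\mathbf U,\mathbf V$ be the matrices with columns $u_i,v_i$. Polarization of \eqref{taylor} gives
\begin{equation}\label{gram}
\Big|\langle v_i,v_j\rangle-\langle u_i,u_j\rangle-\frac{r^2}{6}\big(R_{x_0}(u_i,u_j)-R_{y_0}(v_i,v_j)\big)\Big|\le C\eta r^2+O(r^3).
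\end{equation}
In particular $\mathbf V^T\mathbf V=\mathbf U^T\mathbf U+O(r^2)$. Let $\mathbf W$ be a right inverse of $\mathbf U$ of norm at most $A$, and put $\mathbf B=\mathbf{VW}$. Then $\mathbf B^T\mathbf B=I+O(r^2)$ and $\mathbf B^T\mathbf V=\mathbf U+O(r^2)$. The orthogonal polar factor $Q$ of $\mathbf B$ therefore satisfies $\mathbf V=Q\mathbf U+O(r^2)$.

Given unit vectors $\xi,\zeta$, choose $a,b\in\R^m$ of norm at most $A$ with
\[
\mathbf Ua=\mathbf Ub=0,\qquad\sum a_i\,u_i\otimes u_i=\xi\otimes\xi,\qquad\sum b_j\,u_j\otimes u_j=\zeta\otimes\zeta.
\]
Sum the expressions inside \eqref{gram} with weights $a_ib_j$. The inner products contribute $\langle\mathbf Va,\mathbf Vb\rangle=O(r^4)$. By bilinearity, the curvature terms contribute $\frac{r^2}6\big(R_{x_0}(\xi,\zeta)-R_{y_0}(Q\xi,Q\zeta)\big)+O(r^4)$. Divide by $r^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{curvature}(i)]
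Fix $\rho_0>0$ and an open set $U$ on which $\rho\ge\rho_0$. Put
\[
r=(\lambda/\rho_0^p)^{1/(2p+1)},\qquad t=\frac{\rho_0r^2}{4C_0},\qquad\text{so that}\qquad\frac r\lambda+t^{-p}\le C(\rho_0\lambda^2)^{-\beta}.
\]
Draw $z_0$ from the restriction of $\pi_\lambda$ to $U$. Then draw $z_1,\dots,z_m$ independently from $\pi_\lambda$, conditioned on $x_i\in B(x_0,r)$. The resulting measure $\mathbb P$ has mass $\pi_\lambda(U)$. Each of its two-point marginals is at most $Cr^{-d}\pi_\lambda\otimes\pi_\lambda$. For a pair with $i,j\geq1$, this follows by integrating $x_0$ over $B(x_i,r)$.

Call a pair \emph{faulty} if $|d_X-d_Y|>2tr$. Given $z_0$, the vectors $r^{-1}\exp_{x_0}^{-1}x_i$ are spread with probability at least $\frac12$, once $r$ is small. A spread tuple contains a faulty pair, since otherwise Lemma \ref{finite} would give $\rho(z_0)\le\rho_0/2+O(r)$. So tuples with a faulty pair have mass at least $\frac12\pi_\lambda(U)$.

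We now bound this mass from above. Tuples containing a pair with $\min\{d_X,d_Y\}\le\lambda/4$ have mass at most $C(\lambda/r)^d=o(1)$. In any other tuple, the smaller distance of a faulty pair lies in $(\lambda/4,2r]$, and the larger exceeds it by a factor $1+t$. Either some $(z_0,z_i)$ is faulty, or all the $z_i$ lie in $U^{2r}$. In both cases some faulty pair has its first point in $U^{2r}$. Lemma \ref{chain}(i), at radius $2r$, gives
\begin{equation}\label{local}
\pi_\lambda(U)\le C(\rho_0\lambda^2)^{-\beta}\,e_\lambda^{\pi_\lambda}(U^{10r})+o(1).
\end{equation}

We may assume that the lower limit is finite. Pass to a subsequence that attains it and along which $\lambda^{-2\beta}e_\lambda^{\pi_\lambda}$ converges weakly to a measure $\mathfrak m$. Given a compact $F\subset\{\rho>\rho_0\}$, apply \eqref{local} to shrinking open neighborhoods of $F$. The portmanteau theorem yields $\mathfrak m(F)\ge c\rho_0^\beta\pi(F)$. By inner regularity, this holds for all Borel $F\subset\{\rho>\rho_0\}$. Summing over the sets $\{2^j<\rho\le2^{j+1}\}$ gives $\mathfrak m(\X\times\Y)\ge c\int\rho^\beta d\pi$.
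\end{proof}

\begin{remark}[Optimal plans must tear]
Let $\tau_\lambda$ be $\lambda^{-d}$ times the mass of pairs with one distance at most $\lambda/2$ and the other at least $\lambda$. In Lemma \ref{chain}(i), the term $r/\lambda$ comes only from such pairs. Repeating the last proof with $(Kr,K^2t)$ in place of $(r,t)$, for fixed $K\geq1$, gives
\[
\pi_\lambda\{\rho>\rho_0\}\le C(\rho_0\lambda^2)^{-\beta}\big(K\tau_\lambda+K^{-2p}E_\lambda(\pi_\lambda)\big)+o(1).
\]
If $\OT_{\rho^\beta}>0$, take $\rho_0$ small and $K$ large. Optimal plans then satisfy $\liminf\lambda^{-2\beta}\tau_\lambda>0$. For comparison, a cut of unit area contributes only $O(\lambda)$ to $\tau_\lambda$.
\end{remark}

The same law governs the two kernels common in graph matching. Below, $\asymp$ means that the ratio of the left side to the displayed power of $\lambda$ or $t$ has lower and upper limits within constant factors of the OT cost. The constants depend only on $d$.

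\begin{corollary}[Adjacency and heat kernels]\label{kernels}
Let $f=g=1$, and let $H_t^X,H_t^Y$ be the heat kernels. As $\lambda\to0$ and $t\to0$,
\begin{align*}
\min_\pi\iint\big|\one\{d_X<\lambda\}-\one\{d_Y<\lambda\}\big|\,d\pi\,d\pi&\asymp\lambda^{d+2/3}\,\OT_{\rho^{1/3}},\\
\min_\pi\iint\big|H_t^X(x,x')-H_t^Y(y,y')\big|^2\,d\pi\,d\pi&\asymp t^{-d/2+2/5}\,\OT_{\rho^{2/5}}.
\end{align*}
\end{corollary}

\begin{remark}[Edit distance between geometric graphs]
Sample $n$ points from each space and join those within distance $\lambda$. As $n\to\infty$, the weak limits of matchings between the samples are almost surely exactly the couplings. The adjacency loss is continuous outside a set that is null for every $\pi\otimes\pi$. So the edit distance between the two graphs, divided by $n^2/2$, converges to the first minimum above. In this limit, the fraction of edges that must be edited to turn a geometric graph on a sphere into one on a flat torus of the same volume is of order $\lambda^{2/3}$.
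\end{remark}

\subsection{Contamination: The Smallest Safe Truncation}\label{Part3}
We return to the tent profile and to bounded measurable densities. Let $\X$ and $\Y$ sit isometrically in arbitrary Polish spaces. For $\delta,\epsilon\in[0,\frac12]$ and $0\le w\le\lambda$, we allow three kinds of error.
\begin{itemize}
\item \emph{Strain:} some $e^\delta$-bi-Lipschitz bijection $T:\X\to\Y$ satisfies $T_\#\mu=\nu$.
\item \emph{Displacement:} the inlier laws satisfy $W_\infty(\tilde\mu,\mu)\le w$ and $W_\infty(\tilde\nu,\nu)\le w$.
\item \emph{Outliers:} we observe $\mu'=(1-\epsilon)\tilde\mu+\epsilon\mu_c$ and $\nu'=(1-\epsilon)\tilde\nu+\epsilon\nu_c$, with $\mu_c,\nu_c$ arbitrary.
\end{itemize}
Let $a=(1-\epsilon)\,d\tilde\mu/d\mu'$ and $b=(1-\epsilon)\,d\tilde\nu/d\nu'$ be the probabilities of being an inlier. The inlying part of a plan $\pi\in\Pi(\mu',\nu')$ is $\pin=a(x)b(y)\pi$, and it has mass at least $1-2\epsilon$. Since $T$ is identifiable only up to symmetries, we measure the quality of $\pin$ by its untruncated distortion.

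\begin{theorem}[Truncation threshold]\label{threshold}
\leavevmode
\begin{enumerate}[(i)]
\item For all $\mu,\nu$ as in Section 3, $\GW_p^p\le C'\lambda^{-(d+p+1)}\LR_{p,\lambda}^p$. The exponent $d+p+1$ cannot be lowered.
\item Every optimal plan for $\LR_{p,\lambda}(\mu',\nu')$ satisfies
\[
\dis_p(\pin)^p\le C'\,\frac{\delta^p+\epsilon+(w/\lambda)^p}{\lambda}.
\]
\item Let $\X=\Y=\R^d/\mathbb Z^d$, $\Lambda=2$ and $w=0$. There is $c=c(d,p)>0$ such that, whenever $\lambda\le c(\delta^p+\epsilon)$, the model contains an instance in which every optimal plan has $\dis_p(\pin)\ge c$.
\end{enumerate}
\end{theorem}
\begin{proof}
The inequality in (i) is Lemma \ref{chain}(ii). Its sharpness and part (iii) are proved in Appendix \ref{App3}.

\textit{(ii)} Concentrated outliers can make $E_\lambda$ very large, so we first cancel their interaction with each other. Put $G=k(d_X/\lambda)^p+k(d_Y/\lambda)^p-\Delta^p$. Then $0\le G\le2$, and $G$ vanishes unless both distances are below $\lambda$. Write $\mathcal G(\gamma,\gamma')=\lambda^{-d}\iint G\,d\gamma\,d\gamma'$ and $\mathcal G(\gamma)=\mathcal G(\gamma,\gamma)$. For fixed marginals, minimizing $E_\lambda$ is the same as maximizing $\mathcal G$.

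Let $\pout=(1-a)(1-b)\pi$. Every ambient ball of radius $\lambda$ has $\tilde\mu$-mass, respectively $\tilde\nu$-mass, at most $C\lambda^d$. Since $\pi-\pout\le(a+b)\pi$, we get $\int G(z,\cdot)\,d(\pi-\pout)\le C\lambda^d$ for every $z$. Expanding $\mathcal G(\pi)$ then gives
\[
\mathcal G(\pi)\le\mathcal G(\pin)+\mathcal G(\pout)+2\mathcal G(\pi-\pin,\pi-\pout)\le\mathcal G(\pin)+\mathcal G(\pout)+C\epsilon.
\]
For any $\gamma\in\Pi(\tilde\mu,\tilde\nu)$, the measure $(1-\epsilon)\gamma+\pout$ can be completed to a coupling of $\mu'$ and $\nu'$. Optimality and $G\ge0$ give $\mathcal G(\pi)\ge(1-\epsilon)^2\mathcal G(\gamma)+\mathcal G(\pout)$. As $\mathcal G(\gamma)\le C$, it follows that $\mathcal G(\pin)\ge\mathcal G(\gamma)-C\epsilon$. Complete $\pin$ to some $\bar\pi\in\Pi(\tilde\mu,\tilde\nu)$. Then
\[
E_\lambda(\bar\pi)\le E_\lambda(\gamma)+C\epsilon.
\]

By gluing, we can pass between $\Pi(\mu,\nu)$ and $\Pi(\tilde\mu,\tilde\nu)$ while moving each point by at most $w$. This changes $\Delta$ by at most $4w/\lambda$, and only on pairs with an undisplaced distance below $3\lambda$. Hence $E_\lambda^{1/p}$ changes by at most $Cw/\lambda$, and $\dis_p$ by at most $4w$. The plan of $T$ has energy at most $C\delta^p$, by Lemma \ref{cut} with one piece and $h=\infty$. Take $\gamma$ to be its displaced version, and move $\bar\pi$ back to $\Pi(\mu,\nu)$. The resulting plan has energy at most $C(\delta^p+\epsilon+(w/\lambda)^p)$. Lemma \ref{chain}(ii) and $\dis_p(\pin)\le\dis_p(\bar\pi)$ finish the proof.
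\end{proof}

\begin{remark}[Choice of $\lambda$]
Part (ii) covers finite samples. For Lipschitz densities, $n$ independent inliers give $w=O(n^{-1/d})$ up to logarithms, with high probability \citep{garciatrillos2020error}. It then suffices that $\lambda\gg\delta^p+\epsilon+n^{-p/(d(p+1))}$, again up to logarithms. In the instances of part (iii), an ordinary GW plan has $\dis_p^p\le C(\delta^p+\epsilon)$, since the outliers stay on the torus. The failure there is caused by the truncation itself.
\end{remark}

\section{Discussion}
Truncation bounds the influence of distant outliers, but it also makes cuts cheap. An optimal plan remains an alignment while the price of a cut, $\lambda$, dominates the mismatch $\delta^p+\epsilon$. For fixed spaces and vanishing $\lambda$, the problem becomes an OT between local invariants: density first, and curvature when the densities are uniform. Replacing the truncated metric by a neighborhood graph or a short-time heat kernel does not prevent this.

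Several points remain open. Theorem \ref{curvature} determines the exponent and the cost up to constants, but we have not shown that the rescaled minimum converges. Non-uniform densities with identical histograms, and manifolds of different dimensions, call for further scaling laws. In Theorem \ref{threshold}, the threshold is sharp in $\delta$ and $\epsilon$. We do not claim sharpness for the sampling term, or for the error rate well above the threshold.

\appendix
\section{Technical details and proofs}

\subsection{Blocks and measure-preserving charts}\label{App1}
Fix $\pi\in\Pi(\mu,\nu)$ and smooth triangulations of $\X$ and $\Y$ with mesh at most $\eta$. Let $\alpha=(\sigma,\sigma')$ range over the pairs of $d$-simplices with $m_\alpha\coloneqq\pi(\sigma\times\sigma')>0$. Slice each simplex by parallel hyperplanes in its affine coordinates, to obtain \emph{blocks} $X_\alpha\subset\sigma$ and $Y_\alpha\subset\sigma'$ of mass $m_\alpha$. They partition the spaces up to null sets, and each is a diffeomorphic image of a convex polytope. Moving mass within each $\sigma\times\sigma'$ shows that, for $\pi'\in\Pi(\mu,\nu)$,
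\begin{equation}\label{blocks}
\pi'\Big(\bigcup_\alpha X_\alpha\times Y_\alpha\Big)\ge1-\theta\quad\Longrightarrow\quad W_1(\pi,\pi')\le\eta+C'\theta.
\end{equation}

Now let $f$ be smooth. Fix an orthonormal frame at $x$, and let $J(u)$ be the density of $\mu$ in the associated normal coordinates. The radial map
\[
\Theta(u)=u\Big(d\int_0^1s^{d-1}J(su)\,ds\Big)^{1/d}
\]
is smooth, and integration by parts gives $\det D\Theta=J$. So the \emph{chart} $\Psi_x=\exp_x\circ\,\Theta^{-1}$ carries Lebesgue measure to $\mu$ on a ball of fixed radius. It depends smoothly on the point and the frame, and $D\Psi_x(0)$ is $f(x)^{-1/d}$ times an isometry.

If $f=1$, then $J(u)=1-\frac16\mathrm{Ric}(u,u)+O(|u|^3)$. Hence $\Theta$ differs from the identity by a cubic term that is linear in the curvature, up to $O(|u|^4)$. The metric tensor in the chart is therefore
\begin{equation}\label{metric}
I+\mathsf H[R_x](u)+O(|u|^3),
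\end{equation}
where $\mathsf H$ is a universal expression, quadratic in $u$ and linear in the components of $R_x$ in the frame.

\subsection*{Proof of the upper bound in Theorem \ref{density}}
Take blocks of mesh $\eta$. By Vitali's theorem, all but a fraction $\eta$ of each block can be covered by finitely many disjoint sets $\Psi_x([-s,s]^d)$ contained in it, where each $s\le\eta$ is a power of two. Subdivide the cubes to a common size. Pair those of $X_\alpha$ with those of $Y_\alpha$, as far as possible. Each pair defines a measure-preserving map, namely a translation in the two charts. Complete these maps to a coupling $\pi'$. The unpaired mass is at most $\eta$.

Let $z$ be interior to one of the graphs. Points $z'$ off that graph contribute $o(1)$ to $\lambda^{-d}\int\Delta^p\,d\pi'(z')$. By dominated convergence, this integral therefore tends to
\[
\int_{\R^d}\big|k(|D\Psi\,u|)-k(|D\Psi'\,u|)\big|^p\,du,
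\]
where $D\Psi,D\Psi'$ are the differentials of the two charts at the points corresponding to $z$. This differs from $\mathsf c(f(x),g(y))$ by a quantity that tends to zero with $\eta$, uniformly in $z$. For every $z$, the inner integral is at most $C$ by \eqref{tail}. Thus $\limsup_\lambda E_\lambda(\pi')$ exceeds $\int\mathsf c(f,g)\,d\pi'$ by at most a quantity that vanishes with $\eta$. By \eqref{blocks}, $\pi'\to\pi$ as $\eta\to0$. A diagonal choice concludes the proof. \qed

\subsection{Dissection of nearly cubical cells}\label{App2}
A \emph{box} is a product of intervals, and a cube is \emph{dyadic} if its side is an integer power of two. We ignore null sets.

\begin{definition}[Cutting cost]
A set in $\R^d$ has \emph{cutting cost at most $b$} if, apart from a remainder of volume at most $b$, it is a disjoint union of finitely many boxes of total surface area at most $b/\lambda$, which can be reassembled into dyadic cubes by translations and permutations of the axes.
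\end{definition}

\begin{lemma}[Dissection]\label{dissect}
Let $r$ and $M\ge16$ be powers of two, and let $N\geq1$ be an integer with $rM^{-N}\le\lambda$. Let $\Phi:[-r,2r]^d\to\R^d$ satisfy $\Phi(0)=0$, with $\Phi-\mathrm{Id}$ being $M^{-1}$-Lipschitz in the supremum norm. Then $\Omega=\Phi^{-1}([0,r]^d)$ contains the \emph{core} $\mathcal K=[3r/M,\,r-3r/M]^d$, and $\Omega\setminus\mathcal K$ has cutting cost at most $CN\lambda r^{d-1}$.
\end{lemma}
\begin{proof}
Put $s_j=rM^{-j}$, and call a cube of the grid $s_j\mathbb Z^d$ a $j$-cube. Let $\Omega_j$ be the union of the $j$-cubes contained in $\Omega$. Since $|\Phi(u)-u|_\infty\le2s_1$, we have $\mathcal K\subset\Omega_1$, and $\Omega_1\setminus\mathcal K$ consists of at most $CM^{d-1}$ cubes of side $s_1$.

Call the $2d$ sets $\{\Phi_i=0\}$ and $\{\Phi_i=r\}$ \emph{faces}. A $j$-cube that meets $\Omega$ without lying in it meets a face. The map $\Phi$ is $2$-bi-Lipschitz, and it sends such a cube within $2s_j$ of a coordinate hyperplane. Comparing volumes, at most $CM^{j(d-1)}$ of the $j$-cubes meet a face, and at most $CM^{j(d-2)}$ meet two. In particular,
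\[
|\Omega\setminus\Omega_N|\le Cs_Nr^{d-1}\le C\lambda r^{d-1}.
\]
This is the remainder. It suffices to treat each $\Omega_{j+1}\setminus\Omega_j$, $1\le j<N$, with surface area at most $Cr^{d-1}$.

Let $q$ be a $j$-cube that meets $\Omega$ and exactly one face, say $\{\Phi_1=0\}$. Then $q\cap\Omega=q\cap\{\Phi_1\ge0\}$. On $q$, the function $\Phi_1(u)-u_1$ varies by at most $s_{j+1}$. So $q\cap\Omega_{j+1}$ consists of at most $4M^{d-1}$ cubes of side $s_{j+1}$, and at most one \emph{slab}. The slab is a box with $d-1$ sides equal to $s_j$, whose height is a multiple of $s_{j+1}$ and is at most $s_j$.

If $q$ meets two faces, split $q\cap\Omega_{j+1}$ into its $(j+1)$-cubes. There are at most $CM^{j(d-2)+d}$ of these in total, and $j(d-2)+d\le(j+1)(d-1)$ because $j\ge1$. Altogether, $\Omega_{j+1}\setminus\Omega_j$ consists of at most $CM^{j(d-1)}$ slabs and $CM^{(j+1)(d-1)}$ cubes of side $s_{j+1}$.

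Stack all these slabs into one tower with base $[0,s_j]^{d-1}$, and cut the tower into cubes of side $s_j$. This divides each slab into at most two boxes. Split the incomplete cube at the top into at most $M^d\le M^{(j+1)(d-1)}$ cubes of side $s_{j+1}$. The resulting boxes have total surface area at most
\[
CM^{j(d-1)}s_j^{d-1}+CM^{(j+1)(d-1)}s_{j+1}^{d-1}\le Cr^{d-1}.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{curvature}(ii)}
\textit{\textbf{Step 1} (Frames and scales):} Fix $\eta>0$ and blocks of mesh at most $\eta$. Choose $z_\alpha\in X_\alpha\times Y_\alpha$ and put $\rho_\alpha=\rho(z_\alpha)+\eta$. At the two coordinates of $z_\alpha$, choose frames related by an optimal isometry $Q$. Extend them by radial parallel transport to smooth frame fields near the two blocks. If the mesh is small enough, the components of $R_x$ and $R_y$ in these frames differ by at most $C\rho_\alpha$, for all $x\in\overline X_\alpha$ and $y\in\overline Y_\alpha$. We may also assume that
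\begin{equation}\label{riemann}
\sum_\alpha m_\alpha\rho_\alpha^\beta\le\int(\rho+2\eta)^\beta\,d\pi.
\end{equation}
These choices stay fixed as $\lambda\to0$. Let $r_\alpha$ be a power of two within a factor two of $(\lambda/\rho_\alpha^p)^{1/(2p+1)}$, and put $L=\lambda^{1/(4p+2)}$. Thus $r_\alpha$ is of order $L^2$, and $\lambda^{2\beta}=L^{4p}$.

\textit{\textbf{Step 2} (Cells):} Cut $X_\alpha$ into $O(L^{-d})$ \emph{patches} by a grid of mesh $L$ in the affine coordinates of its simplex. Each patch is a bi-Lipschitz image of a convex set of diameter $O(L)$. Take normal coordinates at one point of each patch, using the frame field, and cut the patch by the grid of mesh $r_\alpha$ into \emph{cells}. Call a cell \emph{regular} if it is a whole grid cube.

The boundary of a convex set of diameter $D$ can be covered by $C(D/s)^{d-1}$ balls of radius $s\le D$. So each patch has $O((L/r_\alpha)^{d-1})$ irregular cells, and $X_\alpha$ has $O(Lr_\alpha^{-d})$ of them. A regular cell has volume $r_\alpha^d(1+O(L))$, so there are $m_\alpha r_\alpha^{-d}(1+O(L))$ regular cells. Do the same in $Y_\alpha$. Declare a further $O(Lr_\alpha^{-d})$ cells irregular, so that $X_\alpha$ and $Y_\alpha$ have equally many regular cells.

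Flatten every cell by its own measure-preserving chart, again using the frame field. Center the chart at the lowest corner of a regular cell, and at any point of an irregular one. For a regular cell, the change of coordinates from this chart to the normal coordinates of its patch has derivative $I+O(L)$. Hence the flattened cell is a set $\Omega$ as in Lemma \ref{dissect}, with $r=r_\alpha$. We can use a single $M$, of order $1/L$, for all cells. We may take $N=\lceil4p\rceil+1$, since then $r_\alpha M^{-N}=O(L^{4p+3})=o(\lambda)$.

A flattened irregular cell has diameter $O(r_\alpha)$, and for $s\le r_\alpha$ its boundary is covered by $O((r_\alpha/s)^{d-1})$ balls of radius $s$. Take the maximal cubes of the dyadic grids that lie in it and have side at least $\lambda$. Those of each size have total surface area $O(r_\alpha^{d-1})$, and the uncovered volume is $O(\lambda r_\alpha^{d-1})$. So its cutting cost is $O(\lambda r_\alpha^{d-1}\log\frac1\lambda)$.

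Call the complement of all the cores the \emph{mortar}. The two mortars have the same volume, which is $O(L)$. Since $L\log\frac1\lambda\to0$, the cutting costs of the flattened parts of either mortar add up, for small $\lambda$, to at most
\[
b\coloneqq C\sum_\alpha m_\alpha\lambda/r_\alpha.
\]

\textit{\textbf{Step 3} (Matching the cores):} Pair the regular cells of $X_\alpha$ with those of $Y_\alpha$. Map core to core by the identity in the two charts. By \eqref{metric} and Step 1, the two metric tensors differ by at most $C\rho_\alpha r_\alpha^2+O(r_\alpha^3)$ on a ball of radius $Cr_\alpha$. This ball contains all minimizing geodesics between points of the core, for either metric. So, for small $\lambda$, the map is $e^s$-bi-Lipschitz with $s\le C\rho_\alpha r_\alpha^2$.

\textit{\textbf{Step 4} (Matching the mortar):} Reassemble each mortar, apart from its remainder, into a family of dyadic cubes. Take a largest unused cube in the two families as a host. Place the unused cubes of the other family into it, in decreasing order of size. The free part of the host is always a union of grid cubes of the current size. So we can continue until the host is full or the other family is exhausted. Repeat until one family is exhausted. As the mortars have equal volume, the unmatched volume on either side is at most $b$.

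Within the hosts, each intersection $B\cap B'$ of a box from $\X$ with a box from $\Y$ defines a piece of $\X$, a piece of $\Y$, and a measure-preserving map between them. This map is a rigid motion in two charts. By \eqref{metric}, it is $e^s$-bi-Lipschitz with $s=O(L^4)$. Complete the maps of Steps 3 and 4 arbitrarily to a coupling $\pi_\lambda$.

\textit{\textbf{Step 5} (The energy):} We apply Lemma \ref{cut}. The charts are $2$-bi-Lipschitz, so at $u\in B\cap B'$ we have $h\ge\frac12\min\{\dist(u,\partial B),\dist(u,\partial B')\}$. On a core, $h\ge\frac12\dist(u,\partial\mathcal K)$. Every box satisfies
\[
\int_Be^{-\dist(u,\partial B)/(4\lambda)}\,du\le4\lambda\,\mathrm{area}(\partial B).
\]
Adding the boxes, the cores and the unmatched mass gives $\int e^{-h/(2\lambda)}d\pi_\lambda\le Cb$. The strain in the mortar contributes $O(L\cdot L^{4p})=o(\lambda^{2\beta})$. Therefore
\[
E_\lambda(\pi_\lambda)\le C\sum_\alpha m_\alpha\Big((\rho_\alpha r_\alpha^2)^p+\frac{\lambda}{r_\alpha}\Big)+o(\lambda^{2\beta})\le\lambda^{2\beta}\Big(C\sum_\alpha m_\alpha\rho_\alpha^\beta+o(1)\Big).
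\]
The cores carry mass $1-O(L)$ and respect the blocks. By \eqref{blocks}, $W_1(\pi,\pi_\lambda)\le\eta+O(L)$. Use \eqref{riemann}, and let $\eta\to0$ along a diagonal. \qed

\subsection*{Proof of Corollary \ref{kernels}}
Let $E_\lambda^{\mathrm{adj}}$ be the energy for $k=\one_{[0,1)}$ and $p=1$, so that $\beta=\frac13$. The construction above uses the kernel only through Lemma \ref{cut}, and so gives the upper bound.

For the lower bound, let $A_X(z,z')=\one\{d_X<\lambda\}$ and
\[
V_X(z,z')=\int A_X(z,z'')A_X(z'',z')\,d\pi(z'')=\mu\big(B(x,\lambda)\cap B(x',\lambda)\big).
\]
Define $A_Y,V_Y$ likewise. Replacing one factor at a time shows that $\iint|V_X-V_Y|\le C\lambda^d\iint|A_X-A_Y|$. Let $k_0(s)$ be the fraction of a Euclidean unit ball that is covered by a translate at distance $s$. This is a profile. Normal coordinates distort distances and volumes on $B(x,4\lambda)$ by a factor $1+O(\lambda^2)$, so
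\[
V_X=\omega_d\lambda^d\big(k_0(d_X/\lambda)+O(\lambda^2)\one\{d_X<2\lambda\}\big).
\]
The energy for $k_0$ is thus at most $CE_\lambda^{\mathrm{adj}}+O(\lambda^2)$. Since $\lambda^2=o(\lambda^{2/3})$, Theorem \ref{curvature}(i) applies.

For the heat kernel, put $\lambda^2=4t$ and $\kappa_d=\int_{\R^d}e^{-|u|^2}du$. The Minakshisundaram-Pleijel expansion \citep[Chapter VI]{chavel1984eigenvalues} holds to any order, and its leading coefficient is $1+O(d_X^2)$. It gives, uniformly in $x,x'$,
\[
\kappa_d\lambda^dH_t^X=e^{-d_X^2/\lambda^2}+O\big(\lambda^2e^{-d_X/\lambda}+\lambda^{d+2}\big).
\]
By \eqref{tail}, the error has norm $O(\lambda^2)$ in $L^2(\lambda^{-d}\pi\otimes\pi)$, uniformly in $\pi$. This is negligible against $\lambda^{2/5}$. Apply Theorem \ref{curvature} to the Gaussian profile, with $p=2$ and $\beta=\frac25$. \qed

\subsection{Failure below the threshold}\label{App3}
We prove Theorem \ref{threshold}(iii) and the sharpness in part (i).

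\textit{\textbf{Step 1} (Two copies of a pattern):} Let $\ell=1/(40d)$, $D=[0,3\ell)^d$ and $A=[\ell,2\ell)^d$. Take $t\in(0,1]$ and an integer $J\ge1$ with $J\lambda\le c_1t^p$, where $c_1\le\ell$ is a small constant. Put $s=\ell/(J\lceil4\ell/(J\lambda)\rceil)\in[\lambda/8,\lambda/4]$, and
\[
S=\{x\in A:\lfloor(x_1-\ell)/s\rfloor\equiv0\bmod J\}.
\]
The sets $S+js\mathbf e_1$, $0\le j<J$, partition $A$. Given $\phi$ with $\one_S\le\phi\le\one_D$, let the observed densities be
\[
f'=f_0+t\phi+t\phi(\cdot-\tfrac12\mathbf e_1),\qquad g'=f_0+t\phi+t\phi(\cdot-3\ell\mathbf e_1),\qquad f_0=1-2t\textstyle\int\phi.
\]
Both take values in $[\frac12,2]$. Exchanging the cubes $D+\frac12\mathbf e_1$ and $D+3\ell\mathbf e_1$ by translations carries $f'$ to $g'$. By Lemma \ref{cut}, every optimal plan $\pi$ has $E_\lambda(\pi)\le C\lambda$.

\textit{\textbf{Step 2} (The patterns are matched):} Let $B=D\cup(D+3\ell\mathbf e_1)$. Take an $\ell^{-1}$-Lipschitz $\psi:\Y\to[0,1]$ that vanishes within distance $\ell$ of $B$ and equals one beyond distance $2\ell$. Put $u(x)=\int\psi\,d\pi_x$, $\bar S=S\cup(S+\frac12\mathbf e_1)$ and $\bar A=A\cup(A+\frac12\mathbf e_1)$.

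Suppose $x\in\bar S$ and $\psi(y)>0$. Then $f'\geq f_0$ everywhere, and $f'=f_0+t$ on a fixed fraction of the ball of radius $\lambda/2$ about $x$. In contrast, $g'=f_0$ within distance $\lambda$ of $y$. Hence
\[
\lambda^{-d}\int\Delta\,d\pi(z')\ge\lambda^{-d}\int k(d_X/\lambda)\,d\mu'-\lambda^{-d}\int k(d_Y/\lambda)\,d\nu'\ge ct.
\]
The integrand $\Delta(z,\cdot)$ is supported on mass at most $C\lambda^d$. So H\"older's inequality gives $\lambda^{-d}\int\Delta^p\,d\pi(z')\ge ct^p$. It follows that $\int_{\bar S}u\,dx\le C\lambda/t^p$.

\textit{\textbf{Step 3} (The surrounding points follow):} Put $\Xi(v)=\int|u(x+v)-u(x)|\,dx$. When $d_X\le\lambda/2$, we have $|\psi(y)-\psi(y')|\le\lambda/\ell+(2\Delta)^p$. So the mean of $\Xi$ over $|v|\le\lambda/2$ is at most $C(\lambda+E_\lambda(\pi))\le C\lambda$. Averaging $\Xi(s\mathbf e_1)\le\Xi(v)+\Xi(s\mathbf e_1-v)$ over $|v|\le\lambda/4$ gives $\Xi(s\mathbf e_1)\le C\lambda$. Telescoping over the disjoint translates of $\bar S$, we obtain
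\[
\int_{\bar A}u\,dx\le J\Big(\int_{\bar S}u\,dx+\Xi(s\mathbf e_1)\Big)\le\frac{CJ\lambda}{t^p}\le\frac{\ell^d}{2},
\]
if $c_1$ is small. Thus each of $A$ and $A+\frac12\mathbf e_1$ sends mass at least $\ell^d/4$ into $\{\psi<1\}$. These two cubes are at distance at least $\frac38$, whereas $\{\psi<1\}$ has diameter at most $\frac14$. Hence $\dis_p(\pi)\ge c$.

\textit{\textbf{Step 4} (The two instances):} If $\lambda\le c(\delta^p+\epsilon)$, then $\lambda\le2c\epsilon$ or $\lambda\le2c\delta^p$.

In the first case, take $t=1$, $J=\lceil1/\epsilon\rceil$ and $\phi=\one_S$. Then $f_0\ge1-\epsilon$. So $f',g'$ are $\epsilon$-contaminations of the uniform law, and $T=\mathrm{Id}$.

In the second case, take $J=1$, a fixed smooth $\phi$, and $t=c_2\delta$. Let $\mu=\mu_c$ and $\nu=\nu_c$ have densities $f'$ and $g'$. We obtain $T$ by the method of \citet{moser1965volume}. Choose a smooth field $V$, independent of $t$, with $t\,\mathrm{div}\,V=f'-g'$. The flow of $tV/((1-\sigma)f'+\sigma g')$ over $\sigma\in[0,1]$ carries $f'$ to $g'$. It is $e^{Ct}$-bi-Lipschitz, which is admissible for small $c_2$.

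In both cases $J\lambda\le c_1t^p$ for small $c$. The inlier probabilities are at least $\frac14$, so $\pin\ge\pi/16$. This proves part (iii).

Finally, fix $t$ in the second instance and let $\lambda\to0$. Then $\LR_{p,\lambda}^p\le C\lambda^{d+p+1}$ by Step 1. On the other hand $\GW_p>0$, since a plan of zero distortion would be optimal, contradicting Step 3. So the exponent in part (i) cannot be lowered. \qed

\end{document}
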